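# The Sample Complexity of Estimating the Mixing Time of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees in average-reward Reinforcement Learning (RL) assume that every policy mixes within $t$ steps, and many algorithms take $t$ as an input. We determine how many simulator calls are needed to obtain such a bound from data. *With $S$ states, $2\le A\le 2^S$ actions and $t\gtrsim 1+\log_A S$, the minimax cost is $\Theta(S^2At)$, with no logarithmic gap.* First, we give an estimator that attains this cost, is accurate within a factor of 6, and needs no prior knowledge. Then, we prove a matching lower bound for every approximation factor. It holds even for distinguishing mixing time at most $t$ from a failure of the unichain property. Finally, we show that a finite policy class $\Pi$ costs only $\tilde O(SAt(1+\log|\Pi|))$ calls for an $O(\log S)$ approximation, which is also nearly optimal. Consequently, verifying the mixing assumption costs about $S$ times more than solving the problem to constant accuracy under it.

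## 1 INTRODUCTION

In average-reward RL, an agent controls a Markov Decision Process (MDP) with $S$ states and $A$ actions, and seeks the policy with the largest long-run reward per step. Finite data reveal this quantity only if the process forgets its initial state quickly enough. A standard requirement is that the MDP is **unichain**, meaning that every policy has one recurrent class. Its quantitative form is a bound $t$ on the **uniform mixing time**, the largest mixing time of any policy. Given this bound and a simulator, $\tilde\Theta(SAt/\varepsilon^2)$ calls are necessary and sufficient to find an $\varepsilon$-optimal policy (Jin and Sidford, 2021; Wang et al., 2024).

The bound is rarely available, and Wang et al. (2024) list the need for it as a limitation. It is also difficult to check, because it concerns exponentially many chains at once.

**Example 1 (Two hubs).** Each of two hubs stays put with probability $1/2$, and otherwise moves to one of $n$ middle states uniformly at random. At a middle state, the action selects the next hub. Every policy mixes in $O(1)$ steps. Yet with $o(\sqrt n)$ samples per hub, the two sets of observed successors are typically disjoint. The policy that sends each successor back to the hub where it was observed then has two recurrent classes in the empirical MDP.

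Tuynman et al. (2024) asked whether the prior knowledge used by average-reward algorithms can be obtained from data. They treated two of the three usual parameters: the optimal bias span cannot be estimated at bounded cost, whereas the diameter can. For the third, the uniform mixing time, *the sample complexity has to our knowledge remained open*. Existing estimators concern a single Markov chain (Hsu et al., 2019; Wolfer, 2020).

**Our Contributions.** We answer the following question.

> *How many simulator calls does it take to estimate the uniform mixing time of an MDP, or even to certify that it is finite?*

1. We give a factor-6 estimator that is linear in the unknown mixing time (Theorem 5.1). It applies to deterministic and randomised policies, and never returns a finite value when the mixing time is infinite.
2. We prove a matching $\Omega(S^2At)$ lower bound (Theorem 5.3), which is our main result. It holds for adaptive sampling, for arbitrarily large approximation factors, and for testing the unichain assumption.
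3. We show that the extra factor $S$ is the price of the number of policies. For a finite class $\Pi$, it can be replaced by $\log|\Pi|$ up to logarithmic factors (Theorem 5.2), and in general by nothing smaller.

Table 1 summarises the results. Appendix A discusses further related work.

**Table 1:** Expected simulator calls when the mixing time is at most $t$ and the error probability is $\delta$. The last two rows take $\delta=1/4$. Section 5 gives the parameter ranges.

| Task | Upper bound | Lower bound |
|---|---|---|
| All policies, factor 6 | $O(SAt(S+\log\frac A\delta))$ | $\Omega(SAt(S+\log\frac1\delta))$ |
| All policies, any larger factor, or unichain test | $O(SAt(S+\log A))$ | $\Omega(S^2At)$ |
| Worst class of at most $e^\ell$ policies, factor $O(\log S)$ | $\tilde O(SAt\min\{\ell,S\})$ | $\Omega(SAt\min\{\ell,S\})$ |

## 2 A PRIMER ON MIXING TIMES OF MDPS

**MDPs and simulators.** An MDP has $S\ge2$ states, $A$ actions and an unknown kernel $p(\cdot\mid s,a)$. Rewards play no role here. A call to the simulator at $(s,a)$ returns an independent draw from $p(\cdot\mid s,a)$. Calls may be chosen adaptively. A stationary policy $\pi$ induces the matrix $P_\pi(s,\cdot)\triangleq\sum_a\pi(a\mid s)p(\cdot\mid s,a)$. Logarithms are natural unless a base is given.

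**Mixing time.** Write $\mathrm{TV}(\mu,\nu)=1-\sum_s\min\{\mu(s),\nu(s)\}$. The Dobrushin coefficient of a stochastic matrix is
$$\kappa(P)\triangleq\max_{s,s'}\mathrm{TV}\big(P(s,\cdot),P(s',\cdot)\big),$$
and it satisfies $\kappa(PP')\le\kappa(P)\kappa(P')$. For a class $\Pi$ of stationary policies, define
$$d(t)\triangleq\sup_{\pi\in\Pi}\kappa(P_\pi^t),\qquad \tau\triangleq\min\{t\ge1:d(t)\le1/2\},$$
with $\min\emptyset=\infty$. The function $d$ is nonincreasing and submultiplicative. The customary mixing time, defined by distance $1/4$ from stationarity, lies between $\tau$ and $2\tau$ (Levin and Peres, 2017, Chapter 4). If some $\pi\in\Pi$ has two recurrent classes, then $\tau=\infty$.

The literature takes $\Pi$ to be either all stationary policies (Jin and Sidford, 2020) or all deterministic ones (Jin and Sidford, 2021). We cover both.

**Goal.** We seek the smallest expected number of calls for two tasks.

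- A **$(K,\delta)$-estimator** must, on every MDP with $\tau<\infty$, stop and return $\hat\tau\in[\tau,K\tau]$ with probability at least $1-\delta$.
- A **$(t,\delta)$-test** must accept with probability at least $1-\delta$ if $\tau\le t$. It must accept with probability at most $\delta$ if some $\pi\in\Pi$ has two recurrent classes.

Every estimator yields a test at the same cost, whatever the value of $K$ (Lemma D.4).

## 3 CONTRACTION OF EMPIRICAL MULTI-STEP KERNELS

Our estimators rest on two ways of approximating $P_\pi^t$ from samples. The first reuses one empirical kernel at every step. Adding up its total variation errors over $t$ steps would require about $St^2$ calls per state-action pair. Relative entropy saves a factor of $t$.

**Proposition 3.1 (Plug-in kernels).** Let $\hat p$ be the empirical kernel from $m$ calls per pair, and let $\Delta\triangleq\max_{s,a}\mathrm{KL}(\hat p(\cdot\mid s,a)\,\|\,p(\cdot\mid s,a))$. For all stationary $\pi$, all $s$ and all $t$,
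$$\mathrm{KL}\big(\hat P_\pi^t(s,\cdot)\,\|\,P_\pi^t(s,\cdot)\big)\le t\Delta .$$
Moreover, $\Pr(m\Delta\ge x)\le SA\,2^{S-1}e^{-x/2}$ for all $x\ge0$.

The second uses fresh samples at every step. The resulting matrices can be far from their means. Nevertheless, a short product of them inherits the contraction of the mean.

**Theorem 3.2 (Random products).** Let $G_{j,b}$, for $j\in[k]$ and $b\in\{0,1\}$, be independent random stochastic $S\times S$ matrices with common mean $Q$. Put $M_j\triangleq(G_{j,0}+G_{j,1})/2$ and $M\triangleq M_1\cdots M_k$. For all states $s,s'$,
$$\mathrm{TV}\big(Q^k(s,\cdot),Q^k(s',\cdot)\big)\le\mathbb E\,\mathrm{TV}\big(M(s,\cdot),M(s',\cdot)\big)\le\kappa(Q)+\sqrt{\frac{8\log S}{k}} .$$

Neither result needs reversibility or a lower bound on stationary probabilities. The proofs are in Appendix B.

## 4 ALGORITHM DESIGN: PLUG-IN AND RANDOM-PRODUCT ESTIMATORS

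Both estimators double a trial horizon until they observe contraction. Every stage uses fresh samples.

### 4.1 Arbitrary policy classes

**Algorithm 1.** Set $L\triangleq\lceil768\log(2^{S+1}SA/\delta)\rceil$. For $t=1,2,4,\dots$:

1. Make $Lt$ calls at every pair and form the empirical kernel.
2. If $\hat d(t)\triangleq\sup_{\pi\in\Pi}\kappa(\hat P_\pi^t)\le1/4$, return $\hat\tau=t$.

### 4.2 Finite policy classes

A *sweep* $F$ consists of one call $F(s,a)$ at every pair. For each policy it defines a stochastic matrix
$$F_\pi(s,s')\triangleq\sum_a\pi(a\mid s)\,\mathbb 1\{F(s,a)=s'\}$$
with mean $P_\pi$. A product of $t$ such matrices from independent sweeps has mean $P_\pi^t$.

**Algorithm 2.** Set $k\triangleq\lceil512\log S\rceil$. For $i=0,1,2,\dots$, let $t=2^i$ and $R_i\triangleq\lceil32\log(4S^2|\Pi|(i+2)^2/\delta)\rceil$.

1. Draw $2k$ blocks of $t$ sweeps. For each $\pi\in\Pi$, multiply the matrices $F_\pi$ within each block to obtain the $G_{j,b}$, and form $M$ as in Theorem 3.2. All policies share the same sweeps.
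2. Repeat step 1 independently $R_i$ times. Let $Z(\pi,s,s')$ be the average of $\mathrm{TV}(M(s,\cdot),M(s',\cdot))$.
3. If $Z(\pi,s,s')\le3/8$ for all $\pi,s,s'$, return $\hat\tau=kt$.

## 5 SAMPLE COMPLEXITY ANALYSIS

**Theorem 5.1 (Arbitrary classes).** For every class $\Pi$, Algorithm 1 is a $(6,\delta)$-estimator. Its expected number of calls is at most
$$18\,SA\tau L=O\big(SA\tau(S+\log(A/\delta))\big).$$
If $\tau=\infty$, it almost surely never returns.

**Theorem 5.2 (Finite classes).** For finite $\Pi$, Algorithm 2 is a $(6k,\delta)$-estimator, where $k=O(\log S)$. Its expected number of calls is
$$O\Big(SA\tau\,\log S\,\log\frac{S|\Pi|\log(4\tau)}{\delta}\Big).$$

**Theorem 5.3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $S,A,n,t$ be integers with
$$A\ge2,\qquad 10^6\le n\le S/128,\qquad t\ge2^{19}(1+\log_AS).$$
There is a class $\Pi_0$ of at most $SA2^n$ deterministic policies such that, for every class $\Pi\supseteq\Pi_0$ and every $\delta\le1/4$:

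**(a)** Every $(t,\delta)$-test makes at least $c\,SAtn$ calls in expectation on some MDP with $\tau\le t$.

**(b)** For every $K\ge1$, every $(K,\delta)$-estimator makes at least
$$c\,SAt\Big(n+\frac{\log(1/\delta)}{\log(2K)}\Big)$$
calls in expectation on some MDP with $\tau\le t$.

We have not optimised the constants. Taking $n=\lfloor S/128\rfloor$ and combining with Theorem 5.1 and Lemma D.4 gives the minimax rate.

**Corollary 5.4 (Minimax rate).** Let $\Pi$ be all deterministic or all stationary policies. Let $S\ge2^{27}$, $2\le A\le2^S$ and $t\ge2^{19}(1+\log_AS)$. Over MDPs with $\tau\le t$, the minimax expected number of calls is

- $\Theta\big(SAt(S+\log(1/\delta))\big)$ for $(6,\delta)$-estimation, for all $\delta\le1/4$;
- $\Theta(S^2At)$ for $(K,1/4)$-estimation, uniformly in $K\ge6$;
- $\Theta(S^2At)$ for $(t,1/4)$-testing.

For the last row of Table 1, let $\ell\ge\max\{10^6,4\log(SA)\}$ and take $n=\lfloor\min\{\ell,S/128\}\rfloor$. Then $|\Pi_0|\le e^\ell$.

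**Proof sketch.** The upper bounds follow from Section 3 and are proved in Appendix C. The lower bound, proved in Appendix D, has four steps.

1. **Policies as assignments.** We adapt the gadget with which Tsitsiklis (2007) proved that checking the unichain condition is NP-hard. Two hubs send the process through a shared layer of states, one for each value of each Boolean variable. A policy can keep the two flows apart only if it encodes a solution of a constraint system.
2. **A system hidden in one row.** We use sparse parity equations, as in the property-testing lower bounds of Bogdanov et al. (2002). The right-hand sides are stored in the support of a single row of the kernel. A small constant fraction of them has the same law whether the system is solvable or random. A call reveals one of them with probability $\Theta(1/t)$, so checking a row takes $\Omega(nt)$ calls.
3. **Fast mixing for every policy.** In a random system, every assignment violates a constant fraction of the equations. We show that any two policies, from any two states, then have overlapping laws after $O(t)$ steps.
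4. **Many rows sharing one gadget.** A routing tree lets $\Omega(SA)$ rows use the same variables and equations, each with its own right-hand sides. One solvable row makes the MDP multichain, so a test must check each of them.

**Comparison with a single chain.** For $A=1$, Theorem 5.2 gives an $O(\log S)$ approximation from $\tilde O(S\tau)$ calls. A second action raises the cost of the same guarantee to $\Omega(S^2t)$. The total variation distance between two distributions can be estimated from $O(S/\log S)$ samples (Valiant and Valiant, 2011). Theorem 5.3 shows that even this logarithmic saving is unavailable here.

## 6 IMPLICATIONS FOR AVERAGE-REWARD RL

**Estimating before planning.** A natural way to remove prior knowledge is to estimate the mixing time and then run a minimax optimal planner. When $\varepsilon$ is much larger than $S^{-1/2}$, the first step exceeds the planner's $\tilde O(SAt/\varepsilon^2)$ budget, however crude the estimate. Optimal algorithms in this range must avoid producing such an estimate, as those of Zurek and Chen (2025) do.

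**Other mixing parameters.** The $\Omega(S^2At)$ bound also applies to the largest relaxation time over policies, and to the largest bias span over policies and rewards in $[0,1]$. Both are at most $2t$ when $\tau\le t$, since nontrivial eigenvalues have modulus at most $2^{-1/t}$ and $\sum_{u\ge0}d(u)\le2t$. Both are at least $1/\eta$ for a multichain kernel mixed with the uniform kernel at rate $\eta$. Hence the proof of Lemma D.4 turns an estimator of either parameter into a test.

**Span contraction.** Our fast-mixing instances satisfy the $J$-step overlap condition that makes the Bellman operator a span contraction (Puterman, 1994, Section 8.5), with $J\le t$ and an absolute constant overlap (Lemma D.3). The multichain instances violate it for every $J$. Certifying this condition therefore also takes $\Omega(S^2At)$ calls.

## 7 DISCUSSIONS

We have determined, up to absolute constants, the number of simulator calls needed to estimate the uniform mixing time or to test the unichain assumption. Allowing a worse approximation factor does not reduce this number, whereas restricting the policy class does.

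Our results concern samples. Algorithm 1 maximises over policies and is not computationally efficient, in line with the NP-hardness result of Tsitsiklis (2007). Algorithm 2 runs in time polynomial in $|\Pi|$ and its number of calls.

Three cases remain open. The lower bound does not cover $t\ll\log_AS$, where the routing tree is too deep. The bounds differ by a term $SAt\log A$ when $\log A\gg S$. Finally, the lower bound also holds for an agent that must navigate without a simulator, but we do not know the optimal rate in that model.

# APPENDIX

## OVERVIEW OF THE APPENDIX

- **Appendix A** discusses related work and the origin of the tools we use.
- **Appendix B** proves Proposition 3.1 and Theorem 3.2.
- **Appendix C** proves Theorems 5.1 and 5.2.
- **Appendix D** proves Theorem 5.3.

## A ADDITIONAL RELATED WORK

**Mixing parameters of one chain.** From a single trajectory, the relaxation time $t_{\rm rel}$ can be estimated in $\tilde\Theta(t_{\rm rel}/\mu_{\min})$ steps, where $\mu_{\min}$ is the smallest stationary probability (Hsu et al., 2019; Wolfer and Kontorovich, 2024). Wolfer (2020) estimates the mixing time itself through empirical multi-step Dobrushin coefficients, which is the closest predecessor of Algorithm 1. Wolfer and Alquier (2024) and Judd and Esposito (2026) give upper and lower bounds for an averaged mixing time. With a simulator, Batu et al. (2013) test whether one chain mixes in $t$ steps using $\tilde O(tS^{5/3})$ calls. None of these works takes a supremum over policies.

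**Unknown parameters in RL.** Tuynman et al. (2024) estimate the diameter $D$ within a factor of 4 from $\tilde O(S^2AD^2)$ calls. Zahavy et al. (2020) use coupling from the past to avoid needing the mixing time. Zurek and Chen (2025) attain optimal planning rates without knowing the bias span. These methods do not estimate the uniform mixing time.

**Tools.** Besides the constructions of Tsitsiklis (2007) and Bogdanov et al. (2002), our lower bound uses a routing tree as in Jaksch et al. (2010), whose result has a similar condition involving $\log_AS$. Sharing simulated data across a policy class goes back to Kearns et al. (1999). The information inequality in Theorem 3.2 is a standard averaging argument, used for example by Drucker (2015). Its conclusion resembles the theorem of Alon and Roichman (1994) on random Cayley graphs.

## B CONTRACTION RESULTS FOR EMPIRICAL KERNELS

### B.1 Proof of Proposition 3.1

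Run $\pi$ for $t$ steps from $s$ under $\hat p$ and under $p$. By the chain rule, the relative entropy between the two trajectory laws is a sum of $t$ averages of row divergences. It is therefore at most $t\Delta$. Data processing gives the first claim.

For the second, Agrawal (2020) proves that the empirical law $\hat q$ of $m$ independent draws from a distribution $q$ on $S$ points satisfies
$$\mathbb E\,e^{\lambda m\,\mathrm{KL}(\hat q\|q)}\le(1-\lambda)^{-(S-1)}\qquad(0\le\lambda<1).$$
Take $\lambda=1/2$, apply Markov's inequality, and sum over the $SA$ pairs. ∎

### B.2 Proof of Theorem 3.2

Independence gives $\mathbb EM=Q^k$, so the left inequality follows from convexity of total variation.

For the right inequality, first fix all the matrices and the state $s$. Draw independent uniform bits $b_1,\dots,b_k$, and then draw $Y$ from row $s$ of $G_{1,b_1}\cdots G_{k,b_k}$. Given $b_j=b$, the law of $Y$ is
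$$\nu_{j,b}\triangleq(M_1\cdots M_{j-1}\,G_{j,b}\,M_{j+1}\cdots M_k)(s,\cdot).$$
Its unconditional law is $M(s,\cdot)=(\nu_{j,0}+\nu_{j,1})/2$.

Put $D_j\triangleq\mathrm{TV}(\nu_{j,0},\nu_{j,1})$. Each $\nu_{j,b}$ is at distance $D_j/2$ from $M(s,\cdot)$, so Pinsker's inequality gives $I(b_j;Y)\ge D_j^2/2$. Since the bits are independent,
$$\sum_jI(b_j;Y)\le I(b_1,\dots,b_k;Y)\le\log S .$$
By Cauchy–Schwarz, for every value of the matrices,
$$\frac1k\sum_jD_j\le\sqrt{\frac{2\log S}{k}} .\tag{1}$$

Now let the matrices be random, and let $M^{(j)}$ be the product $M$ with its $j$-th factor replaced by $Q$. Averaging over $G_{j,1}$ alone leaves $\nu_{j,0}$ unchanged and turns $\nu_{j,1}$ into $M^{(j)}(s,\cdot)$. Jensen's inequality gives
$$\mathbb E\,\mathrm{TV}\big(\nu_{j,0},M^{(j)}(s,\cdot)\big)\le\mathbb ED_j .$$
The same bound holds for $\nu_{j,1}$ by symmetry, and hence for their average $M(s,\cdot)$. With (1),
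$$\frac1k\sum_j\mathbb E\,\mathrm{TV}\big(M(s,\cdot),M^{(j)}(s,\cdot)\big)\le\sqrt{\frac{2\log S}{k}} .$$
This also holds for $s'$. Submultiplicativity gives $\kappa(M^{(j)})\le\kappa(Q)$. Apply the triangle inequality through $M^{(j)}(s,\cdot)$ and $M^{(j)}(s',\cdot)$, and average over $j$. ∎

## C ANALYSIS OF THE ESTIMATORS

### C.1 Proof of Theorem 5.1

Let $\Delta_t$ be the value of $\Delta$ at stage $t$. By Proposition 3.1 and the choice of $L$, for every integer $j\ge0$,
$$\Pr\Big(t\Delta_t\ge\frac{j+1}{384}\Big)\le SA\,2^{S-1}e^{-L(j+1)/768}\le\frac\delta4\,4^{-j}.\tag{2}$$
By Proposition 3.1 and Pinsker's inequality,
$$t\Delta_t\le\frac1{128}\quad\Longrightarrow\quad|\hat d(t)-d(t)|\le\frac18 .\tag{3}$$

We also use the following implication, valid for every $q\ge1$:
$$d(t)>1-\frac1q\ \text{ and }\ \hat d(t)\le\frac14\quad\Longrightarrow\quad t\Delta_t\ge\frac38\log q-\log2 .\tag{4}$$
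Indeed, the first hypothesis gives $\pi,s,s'$ and a set $E$ with $P_\pi^t(s,E^c)+P_\pi^t(s',E)<1/q$. By the second, the corresponding empirical sum is at least $3/4$. One of the two events thus has empirical probability at least $3/8$ and true probability below $1/q$. Now use data processing and the bound $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ on the binary relative entropy.

**Stopping too early.** Suppose $\tau<\infty$. Index the stages $t<\tau$ by $j=0,1,\dots$ in decreasing order of $t$, so that $2^jt<\tau$. Then $d(t)^{2^j}\ge d(2^jt)>1/2$. This gives both $d(t)>1/2$ and $d(t)>1-2^{-j}$. By (3) and (4), returning at this stage requires
$$t\Delta_t\ge\max\Big\{\frac1{128},\Big(\frac{3j}8-1\Big)\log2\Big\}\ge\frac{j+1}{384}.$$
By (2), the total probability of returning before $\tau$ is at most $\delta/3$.

**Stopping in time.** Let $t^*<6\tau$ be the first power of two with $t^*\ge3\tau$. At each stage $t\ge t^*$ we have $d(t)\le1/8$. By (2) and (3), such a stage fails to return with probability at most $\delta/4$. Hence $\tau\le\hat\tau\le t^*$ with probability at least $1-\delta$. Since stages are independent, the expected number of calls is at most
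$$SAL\Big(2t^*+\sum_{i\ge1}2^it^*4^{-i}\Big)=3SALt^*\le18\,SA\tau L .$$

**Infinite mixing time.** If $\tau=\infty$, submultiplicativity forces $d(t)=1$ for all $t$. Then (4) applies with every $q$, so returning requires $\Delta_t=\infty$. This has probability zero. ∎

### C.2 Proof of Theorem 5.2

Call stage $i$ *good* if every $Z(\pi,s,s')$ is within $1/8$ of its mean. By Hoeffding's inequality, the stage is bad with probability at most
$$2S^2|\Pi|e^{-R_i/32}\le\frac{\delta}{2(i+2)^2}.$$
All stages are therefore good with probability at least $1-\delta$.

If a good stage returns, all the means are at most $1/2$. The left inequality of Theorem 3.2, with $Q=P_\pi^t$, gives $d(kt)\le1/2$. Thus $\hat\tau\ge\tau$.

If $t\ge3\tau$, the right inequality bounds every mean by $1/8+1/8$, so a good stage returns. The first such stage $i^*$ has $2^{i^*}<6\tau$. Thus $\hat\tau\le6k\tau$ when all stages are good.

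Stage $i$ makes $2k\,2^iR_i\,SA$ calls. Stage $i^*+j$ is reached with probability at most $8^{-j}$, and $R_{i^*+j}\le(j+1)R_{i^*}$. The expected total is therefore $O(SA\tau kR_{i^*})$, which is the stated bound. ∎

## D ANALYSIS OF THE LOWER BOUND

Fix $S,A,n,t$ as in Theorem 5.3, and set
$$q\triangleq\lfloor n/10^6\rfloor\ge1,\qquad H\triangleq\lfloor S/4\rfloor,\qquad\theta\triangleq\lfloor t/2^{17}\rfloor .$$
The hypothesis on $t$ gives $\theta\ge\lceil\log_AH\rceil+2$ and $\theta\ge t/2^{18}$.

### D.1 A sparse system of equations

A map $v:[8n]\times[3]\to[n]$ defines a linear map $B:\mathbb F_2^n\to\mathbb F_2^{8n}$ by
$$(By)_i=y_{v(i,1)}+y_{v(i,2)}+y_{v(i,3)} .$$
Call $x\in\mathbb F_2^{8n}$ **far** if it differs from every $By$ in at least a quarter of its coordinates. The following lemma is standard (Bogdanov et al., 2002), and we include its proof.

**Lemma D.1.** There is a map $v$ for which any $q$ rows of $B$ are linearly independent. A uniformly random $x$ is far with probability at least $7/8$.

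*Proof.* Draw the values $v(i,r)$ independently and uniformly. If $j$ given rows sum to zero, their $3j$ positions can be paired so that paired positions hold the same variable. There are at most $(3j)^{3j/2}$ pairings, and each has probability $n^{-3j/2}$. The expected number of nonempty zero-sum sets of at most $q$ rows is thus at most
$$\sum_{j=1}^q\Big(\frac{8en}j\Big)^j\Big(\frac{3j}n\Big)^{3j/2}\le\sum_{j=1}^q\big(114\sqrt{j/n}\big)^j\le\sum_{j\ge1}0.114^j<1 .$$
So a suitable $v$ exists. By Hoeffding's inequality and a union bound over $y$, a uniform $x$ fails to be far with probability at most $2^ne^{-n}\le1/8$. ∎

Fix such a map. Let $w$ be the law of $v(i,r)$ when $(i,r)$ is uniform on $[8n]\times[3]$.

### D.2 The instances

Take a rooted tree with $H$ leaves and depth at most $\lceil\log_AH\rceil\le\theta-2$, in which each inner node has between 2 and $A$ children. It is obtained by pruning a complete $A$-ary tree and contracting nodes with one child. It has fewer than $H$ inner nodes.

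The leaves are the **red hubs**. Each pair $(h,a)$ of a red hub and an action carries a string $x^{h,a}\in\mathbb F_2^{8n}$. These strings are the only unknown part of the MDP.

A **slow** state stays put with probability $1-1/\theta$ under every action, and otherwise *departs*. All other states depart immediately. Departures are as follows.

| State | Slow | Destination |
|---|---|---|
| Inner node | no | The child named by the action. |
| Red hub $h$ | yes | Under action $a$, the state $(i,x^{h,a}_i)$, with $i$ uniform in $[8n]$. |
| $(i,b)$, for $i\in[8n]$, $b\in\mathbb F_2$ | no | $(i,b,z_1)$, where the action names the bit $z_1$. |
| $(i,b,z_1)$ | no | The action names $z_2$, and $z_3\triangleq b+z_1+z_2$. The destination is the literal $\langle v(i,r),z_r\rangle$, with $r$ uniform in $[3]$. |
| Blue hub | yes | Selector $u$, with $u\sim w$. |
| Selector $u\in[n]$ | no | The literal $\langle u,z\rangle$, where the action names the bit $z$. |
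| Literal $\langle u,z\rangle$ | yes | The root or the blue hub, as named by the action. |

This uses at most $2H+51n+1\le S$ states. Any remaining states move directly to the blue hub. Surplus actions duplicate existing ones.

For a red hub $h$, an action $a$ and $y\in\mathbb F_2^n$, define the deterministic policy $\pi_{h,a,y}$ as follows.

- It routes from the root to $h$ and plays $a$ there.
- It names $z_1=y_{v(i,1)}$ at $(i,b)$, and $z_2=y_{v(i,2)}$ at $(i,b,z_1)$.
- It names $y_u+1$ at selector $u$.
- It sends $\langle u,y_u\rangle$ to the root and $\langle u,y_u+1\rangle$ to the blue hub.

Elsewhere it plays a fixed action. These policies do not depend on the strings. They form the class $\Pi_0$, and $|\Pi_0|\le SA2^n$.

**Lemma D.2 (One solvable row).** Under $\pi_{h,a,y}$, the set consisting of the blue hub, the selectors and the literals $\langle u,y_u+1\rangle$ is closed. If $x^{h,a}=By$, this policy has at least two recurrent classes.

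*Proof.* The first claim follows from the definition. If $x^{h,a}=By$, a departure from $h$ leads to some $(i,(By)_i)$. There the policy produces $z_r=y_{v(i,r)}$ for all three values of $r$. The process therefore reaches a literal $\langle u,y_u\rangle$, and returns to $h$ through the root. The states reachable from $h$ form a second closed set, disjoint from the first. ∎

### D.3 Far strings force mixing

**Lemma D.3 (Uniform overlap).** Suppose every $x^{h,a}$ is far. Consider two runs, each with its own initial state and its own policy, which may be randomised and history-dependent. Their laws at time $4\theta$ are at total variation distance at most $1-2^{-15}$. In particular, $\tau\le t$ for every class $\Pi$.

*Proof.* Call a law $\rho$ on literals *admissible* if $\rho\langle u,0\rangle+\rho\langle u,1\rangle=w(u)$ for all $u$. Define the concave function
$$g(\rho)\triangleq\sum_u\min\{\rho\langle u,0\rangle,\rho\langle u,1\rangle\}.$$
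If $\rho$ and $\rho'$ are admissible, then
$$\sum_{u,z}\min\{\rho\langle u,z\rangle,\rho'\langle u,z\rangle\}\ge g(\rho).\tag{5}$$
Indeed, for each $u$ some $z$ has $\rho'\langle u,z\rangle\ge w(u)/2$, and its term alone is at least the $u$-th term of $g(\rho)$.

*Step 1: the literal after a hub.* Condition on the history up to a departure from a hub, including the action played but not the destination. Let $\rho$ be the law of the next literal visited. The variable in that literal has law $w$ whatever the policy does, so $\rho$ is admissible.

If the hub is red, we claim that $g(\rho)\ge1/12$. Let $y_u$ maximise $\rho\langle u,\cdot\rangle$. Then $g(\rho)$ is the probability that the next literal $\langle u,z\rangle$ has $z\ne y_u$. Since $x^{h,a}$ is far, the index $i$ satisfies $x^{h,a}_i\ne(By)_i$ with probability at least $1/4$. In that case $z_1+z_2+z_3\ne(By)_i$, so $z_r\ne y_{v(i,r)}$ for some $r$. That position is drawn with probability $1/3$, after the bits have been chosen. This proves the claim.

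*Step 2: reaching a hub.* Before its first visit to a hub, a run spends at most $\theta$ steps in states that are not slow, and passes through at most one literal. A slow state departs within $\theta$ steps with probability at least $1-1/e>1/2$. So the run visits a hub by time $2\theta$ with probability at least $1/2$.

Hence there is a colour such that, with probability at least $1/4$, the first hub is visited by time $2\theta$ and has that colour. Assign this colour to the run's policy and initial state.

*Step 3: the law at time $4\theta$.* With probability at least $1/8$, the event of Step 2 occurs and the run departs from that hub within $\theta$ further steps. It then reaches a literal by time $3\theta+2\le4\theta$. Let $\rho$ be the conditional law of this literal. By Step 1 and concavity, $\rho$ is admissible, and $g(\rho)\ge1/12$ if the colour is red.

A slow state is held for $4\theta$ steps with probability $(1-1/\theta)^{4\theta}\ge2^{-8}$, regardless of the past and the policy. The law at time $4\theta$ therefore dominates $2^{-11}\rho$. If the colour is blue, this law also puts mass at least $\frac14\cdot2^{-8}$ on the blue hub.

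*Step 4: overlap.* If both runs are blue, their laws share mass $2^{-10}$ at the blue hub. Otherwise one is red, and by (5) they share mass at least $2^{-11}/12>2^{-15}$ on the literals. Thus $d(4\theta)\le1-2^{-15}$. Submultiplicativity gives $d(2^{17}\theta)\le1/e$, so $\tau\le2^{17}\theta\le t$. ∎

### D.4 Proof of Theorem 5.3(a)

Fix a $(t,\delta)$-test. Under $\Pr_0$, draw all strings independently and uniformly from the far strings. Under $\Pr_{h,a}$, do the same, except that $x^{h,a}=By$ for an independent uniform $y$. By Lemmas D.3 and D.2,
$$\Pr\nolimits_0(\text{accept})\ge\tfrac34,\qquad\Pr\nolimits_{h,a}(\text{accept})\le\tfrac14 .$$

Generate in advance an infinite sequence of simulator responses for each pair, and let $m\triangleq\lfloor q\theta/8\rfloor$. We compare the laws of the first $m$ responses at $(h,a)$ in two steps.

First, replacing a uniform far string by a uniform string changes this law by at most $1/8$ in total variation, by Lemma D.1.

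Second, compare a uniform string with $By$. The departure times and the indices $i$ have the same law in both cases, and are independent of the string. Condition on them. If there are at most $q$ departures, at most $q$ coordinates of the string are revealed. By Lemma D.1, the distinct revealed coordinates are independent uniform bits in both cases. By Markov's inequality, there are more than $q$ departures with probability at most $m/(\theta q)\le1/8$.

The first $m$ responses at $(h,a)$ thus have laws within total variation distance $1/4$ under $\Pr_0$ and $\Pr_{h,a}$.

Let $N_{h,a}$ be the number of calls at $(h,a)$, and let $E\triangleq\{\text{accept},\ N_{h,a}\le m\}$. This event is determined by those $m$ responses, the responses at other pairs, and the test's own randomness. The last two are independent of the first and have the same law under both measures. Therefore
$$\Pr\nolimits_0(E)\le\Pr\nolimits_{h,a}(E)+\tfrac14\le\tfrac12 .$$
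It follows that $\Pr_0(N_{h,a}>m)\ge1/4$, and so $\mathbb E_0N_{h,a}\ge(m+1)/4\ge q\theta/32$.

Summing over the $HA$ pairs, the expected number of calls under $\Pr_0$ is at least
$$\frac{HAq\theta}{32}=\Omega(SAtn).$$
Some fixed choice of far strings attains at least this average. That MDP has $\tau\le t$ by Lemma D.3. ∎

### D.5 Proof of Theorem 5.3(b)

**Lemma D.4 (Estimators give tests).** Running a $(K,\delta)$-estimator and accepting when it returns $\hat\tau\le Kt$ is a $(t,\delta)$-test.

*Proof.* The case $\tau\le t$ is immediate. Suppose that some $\pi\in\Pi$ has two recurrent classes under $p$. For $\eta\in(0,1)$, let $p_\eta\triangleq(1-\eta)p+\eta\,\mathrm{Unif}$.

Under $p_\eta$ we have $d(1)\le1-\eta$, so $\tau<\infty$. A chain started in either class stays in it for $u$ steps with probability at least $1-u\eta$, so $d(u)\ge1-2u\eta$. Hence $\tau>Kt$ for all small $\eta$, and the acceptance probability under $p_\eta$ is at most $\delta$.

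For each $N$, the probability of accepting within $N$ calls differs by at most $N\eta$ between $p$ and $p_\eta$. Let $\eta\to0$ and then $N\to\infty$. ∎

By this lemma and the proof of part (a), there is a choice of far strings on which the estimator makes $\Omega(SAtn)$ calls in expectation. Fix that MDP, with kernel $p$. We may assume that the expectation is finite. It remains to obtain the term in $\delta$.

For a pair $(h,a)$ at a red hub, obtain $p'$ from $p$ by lowering the departure probability of this pair from $1/\theta$ to $\beta\triangleq1/(4Kt)$. Since $p'\ge\beta\theta\,p$ entrywise, Lemma D.3 shows that $d(4\theta)<1$ under $p'$. Its mixing time is therefore finite.

Under $p'$ and any policy $\pi_{h,a,y}$, a chain started at $h$ stays there for $\lfloor Kt\rfloor$ steps with probability at least $3/4$. By Lemma D.2, a chain started at the blue hub never reaches $h$. So the mixing time of $p'$ exceeds $Kt$. The event $\{\hat\tau\le Kt\}$ thus has probability at least $1-\delta$ under $p$, and at most $\delta$ under $p'$.

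The two kernels differ in one row, whose divergence is
$$\mathrm{kl}(1/\theta,\beta)\le\frac1\theta\log\frac1{\theta\beta}\le\frac{\log(2^{20}K)}\theta .$$
We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). It states that the sum of the row divergences, weighted by the expected numbers of calls under $p$, is at least $\mathrm{kl}(\Pr_p(E),\Pr_{p'}(E))$ for every event $E$ determined at the stopping time. Hence
$$\mathbb E_pN_{h,a}\ge\frac{\theta\,\mathrm{kl}(1-\delta,\delta)}{\log(2^{20}K)}=\Omega\Big(\frac{t\log(1/\delta)}{\log(2K)}\Big),$$
where we used $\delta\le1/4$. Summing over the $HA$ pairs gives $\Omega\big(SAt\log(1/\delta)/\log(2K)\big)$ calls. Both lower bounds hold on the same MDP, so their average does too. ∎
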